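# A Uniqueness Theorem for Logical Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical inductor (Garrabrant et al. 2016) is a computable reasoner that puts probabilities on mathematical statements long before it can prove or refute them. There are many logical inductors, and their definition does not relate one to another. We show that any two of them admit a computable division of time into *epochs* with the following properties. (1) Along any efficiently computable sequence $\phi_1,\phi_2,\ldots$ of sentences that their theories decide in the same way, their probabilities for $\phi_j$ differ by more than $\varepsilon$ in only $O(\varepsilon^{-2}\log j)+C_\varepsilon$ epochs, however long $\phi_j$ remains unsettled. This rate cannot be improved. (2) If the theory of the second inductor contains that of the first, then for each $\varepsilon$, one finite reweighting of the first brings it within $\varepsilon$ of the second on *every* sentence $\phi$, decidable or not, in all but $O(|\phi|)$ epochs. The inductors need not communicate, share a prior, or see the same proofs. The epochs depend on the pair and may be very long.

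Both statements come from a theorem that turns agreement in the limit into agreement at finite times. For (1), it is enough that the two reasoners be computable and satisfy an unbiasedness condition. The same method shows that a logical inductor over arithmetic trusts the sufficiently late beliefs of any other inductor wherever their limits agree. It also gives a no-trade theorem, and a common prior for finite belief structures that never rule out the truth.

## 1 Introduction

Suppose that two mathematicians, who never meet, spend their careers on the same finite problem, one far too large to settle by computation. One works in Peano arithmetic and the other in set theory. They read different papers and favor different heuristics. For decades the first holds that the answer is "yes" with probability 30%, while the second says 70%. Must one of them be reasoning badly? Or does a probability of this kind only record the temperament of its owner?

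Garrabrant, Benson-Tilsen, Critch, Soares, and Taylor (2016) made it possible to ask this precisely. They read a reasoner's probabilities as market prices, and call the reasoner a *logical inductor* if no polynomial-time trader can make unbounded gains from it at bounded risk. They proved that computable logical inductors exist, and that all of them have a long list of good properties.

This is an existence theory. It leaves open whether the probabilities mean anything outside the inductor that produces them, and there are reasons for doubt. The construction depends on arbitrary choices of traders, weights and fixed points. Any finitely many prices can be overwritten. The known theorems do determine probabilities in special situations, such as along a sequence of theorems or a pseudorandom sequence, but an arbitrary sequence of conjectures is neither.

We prove a matching uniqueness theorem. Given two inductors, cut time into epochs, each long enough to simulate what both inductors did in the one before. Take any efficiently computable sequence of sentences that both theories decide the same way. Then the inductors agree closely about the $j$th sentence throughout all but logarithmically many epochs. The sentence may stay open for $\operatorname{Ack}(j)$ epochs, and we assume no statistical regularity in the truth values. When one theory contains the other, the agreement extends to all sentences after a single finite reweighting.

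The proof starts from a familiar idea: if two markets quote different prices, buy in one and sell in the other. The difficulty is that the logical induction criterion concerns one trader, in one market, with its own budget. Either half of a two-market trade may lose money, each trader sees the other market only after a long delay, and the sentences may never be settled. We overcome these problems with a trading rule that tolerates stale information and a procedure that converts a joint gain on paper into cash in one market.

### 1.1 Desiderata for Objective Logical Probability

Here are five things one might require before calling logical probabilities objective.

**Desideratum 1 (Agreement Before Proof).** *Good reasoners should agree about questions known to be decidable, during most of the time that those questions are open.* (Theorem 3.4.2(a).)

Agreement after a question is settled is automatic. The probabilities of interest are the earlier ones.

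**Desideratum 2 (Finite Subjectivity).** *To any fixed accuracy, lasting disagreements between reasoners who share axioms should trace back to finitely many opinions.* (Theorem 3.4.2(c).)

Reasoners can differ forever about an independent sentence. This desideratum asks that such differences not keep arising afresh.

**Desideratum 3 (Independence from Markets).** *Agreement should follow from a statistical virtue, with no commitment to a betting criterion.* (Section 4.1.)

**Desideratum 4 (Trust in Others).** *A good reasoner should defer to another good reasoner who has thought for much longer, even one that is built differently.* (Section 4.2.)

**Desideratum 5 (Common Priors).** *Good reasoners who differ on a given day should differ as Bayesians with one prior and different evidence do.* (Section 4.3.)

We prove a version of each, under the hypotheses stated in the indicated places.

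### 1.2 Related Work

The merging of Bayesian opinions under shared evidence goes back to Blackwell and Dubins (1962). The closest ancestors of our theorem are Dawid's (1985) result that computably calibrated forecasters agree asymptotically, and Vovk's (2007) game-theoretic version of it. We take from Vovk the idea of setting one bettor against each forecaster and making the product of their capitals grow. In both results each event is forecast once, and its outcome is revealed before the next. In our setting unboundedly many questions are open together, each is forecast every day, and outcomes arrive late or never. Dawid's calibration condition also cannot be guaranteed by a computable forecaster (Oakes 1985), whereas logical inductors always exist.

A second line of work begins with Aumann (1976). Aaronson (2005) bounded the length of a conversation that brings two Bayesians to agreement. Collina, Goel, Gupta, and Roth (2024) replaced the common prior by calibration conditions. Their parties exchange predictions, see the outcome after each conversation, and agree quickly on most instances. Roth, Tolbert, and Weinstein (2022) reconcile forecasts using shared data. Our bound holds for every sentence in a list and requires neither communication nor timely outcomes. Section 4.3 uses the evident events of Monderer and Samet (1989) and the separation argument of Samet (1998), in the no-trade tradition of Milgrom and Stokey (1982).

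Within logical uncertainty, Garrabrant, Soares, and Taylor (2016) study learning with unbounded delays in a stochastic setting. Eisenstat (2016) showed that the limits of logical inductors are dense among coherent beliefs, so one cannot expect agreement on independent sentences. Appel (2018), following Foster and Vohra (1997), considered inductors playing repeated games. Our trading rule is built on the play operator of Krasnosel'skii and Pokrovskii (1989), and its analysis is a pathwise relative of the upcrossing inequality of Dubins (1962).

### 1.3 Overview

Section 2 fixes notation. Section 3 states the main results, and Section 4 states further consequences and limits on improvement. Section 5 constructs the traders and proves the main results. Section 6 proves the consequences, and Section 7 discusses them. The lower bounds are proved in the appendix.

## 2 Notation

We follow the framework of Garrabrant et al. (2016), cited below as [LI].

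**Sentences and worlds.** Sentences are Boolean combinations of prime sentences in a fixed language. They are strings over a finite alphabet, recognizable in polynomial time, and $|\phi|$ is the length of $\phi$. A *valuation* maps sentences to $[0,1]$. A *world* is a $\{0,1\}$-valued valuation, with no consistency required. We write $\mathcal{PC}(D)$ for the set of worlds that respect the Boolean connectives and make every sentence of $D$ true.

All theories are consistent and computably enumerable. A theory is *arithmetical* if it contains Peano arithmetic. Inside quotation marks, a computable function is named by its program, so a sentence such as "$\omega(n)=s$" can be written without computing $\omega(n)$.

**Combinations.** A *combination* is an expression $A=c+\sum_i a_i\phi_i$ with rational coefficients. Valuations extend to combinations linearly. The *size* of $A$ is $\|A\|=\sum_i|a_i|$, and any two valuations differ on $A$ by at most $\|A\|$. A sequence of combinations is *bounded* if its sizes and constant terms are bounded.

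**Markets and traders.** A *market* $P$ is a sequence of rational valuations $P_n$ such that $P_n(\phi)$ is computable from $(n,\phi)$. A sequence is *efficiently computable*, or *e.c.*, if its $n$th term can be written in time polynomial in $n$.

On day $n$, a trader buys finitely many combinations. Buying $x$ units of $A$ adds $x(A-P_n(A))$ to its holdings, and selling is buying a negative amount. The amounts are *expressible features*: expressions built from prices up to day $n$ and rationals using $+$, $\times$, $\max$ and $1/\max(1,\cdot)$. Intermediate values may be named, so an e.c. trader can use a recursion with polynomially many steps. One useful feature is
$$\operatorname{Ind}_\delta(x>y)=\min\bigl(1,\max(0,(x-y)/\delta)\bigr).$$
A sequence of numbers or combinations is *generable* if it is obtained by evaluating an e.c. sequence of such expressions on the market.

We write $H_n$ for a trader's holdings after day $n$, and $\mathrm{Vol}_n$ for its *volume*, the total number of shares bought and sold so far. Every valuation gives $H_n$ an absolute value of at most $\mathrm{Vol}_n$.

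**Logical inductors.** A *deductive process* for $\Gamma$ is a computable nested sequence of finite sets $D_n$ with $\mathcal{PC}(\bigcup_nD_n)=\mathcal{PC}(\Gamma)$. A trader *exploits* $P$ if the set $\{W(H_n): n\ge1,\ W\in\mathcal{PC}(D_n)\}$ is bounded below and not above. A market is a *logical inductor over $\Gamma$* if, for some such process, no e.c. trader exploits it.

We write $x_n\eqsim y_n$ for $x_n-y_n\to0$, and $x_n\gtrsim y_n$ for $\liminf(x_n-y_n)\ge0$. We use four facts about a logical inductor $P$ over $\Gamma$.

- **(F1)** [LI, Theorems 4.1.1–4.1.2.] The limits $P_\infty(\phi)$ exist and define a probability measure on $\mathcal{PC}(\Gamma)$.
- **(F2)** [LI, Theorem 4.5.4.] If $(A_n)$ is bounded and generable, and $W(A_n)\ge0$ for all $W\in\mathcal{PC}(\Gamma)$ and all large $n$, then $P_n(A_n)\gtrsim0$.
- **(F3)** [LI, Theorem 4.5.7.] If $(A_n)$ is bounded and generable, then $\liminf_nP_n(A_n)=\liminf_n\sup_{m\ge n}P_m(A_n)$.
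- **(F4)** [LI, Theorem 4.11.2.] If $\Gamma$ is arithmetical, there is an e.c. sequence with $\Gamma\vdash\chi_n\leftrightarrow$ "$P_n(\chi_n)<1/2$", and $P_n(\chi_n)\to1/2$.

**Deferral functions.** In this paper a *deferral function* is a strictly increasing $f$ with $f(n)>n$ that can be computed in time polynomial in $f(n)$. On day $n$, an e.c. trader can find all values $f(m)\le n$.

## 3 The Uniqueness Theorem

### 3.1 Speculation

Most of our arguments use only a weak consequence of the logical induction criterion, one that does not mention logic.

**Definition 3.1.1 (Speculation-Proof).** A trader *beats* a market if, for some $\rho>0$, the sequence
$$\min_W W(H_n)-\rho\,\mathrm{Vol}_n$$
is bounded below and not above, where the minimum is over all worlds. A market is *speculation-proof* if no e.c. trader beats it.

To beat a market, a trader must grow rich whatever the sentences turn out to be worth, while paying a commission on every share. Such a trader also exploits the market, so every logical inductor is speculation-proof. Lemma 5.1.2 will show that the prices of a speculation-proof market converge.

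### 3.2 Lags and Epochs

**Definition 3.2.1 (Lag).** Let $P,Q$ be markets and $f$ a deferral function. An *$f$-informed* trader in one market is an e.c. trader whose day-$n$ features may also use the other market's day-$m$ price of $\psi$, whenever $f(m)\le n$ and $|\psi|\le2^m$. We call $f$ a *lag* for $P$ and $Q$ if no $f$-informed trader beats either market.

**Proposition 3.2.2 (Lags Exist).** *Any two speculation-proof markets have a lag with $f(n)\ge2n$.*

*Proof.* Fix a program that, for $m=1,2,\ldots$ in turn, computes both markets' day-$m$ prices for all sentences of length at most $2^m$. Let $f(n)$ be $2n$ plus the number of steps it takes to finish stage $n$. This is a deferral function. On day $n$, an ordinary trader can run the program for $n$ steps and substitute the results, as constants, into the strategy of an $f$-informed trader. It then makes the same trades. ∎

No communication is involved here. If the inductors do publish their prices to each other, the lag can be much shorter. The construction in [LI, Section 5] needs only that the traders can be listed, and that their day-$n$ strategies can be computed when the day-$n$ prices are set. Two copies can therefore be run in step, each listing the traders that read the other's earlier prices. For such a pair, $f(n)=n+1$ is a lag.

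**Definition 3.2.3 (Epochs).** The *checkpoints* of $f$ are $t_1=1$ and $t_{k+1}=f(t_k)$. The $k$th *epoch* consists of the days $t_k\le n<t_{k+1}$. An epoch is *$\varepsilon$-discordant* for a pair of combinations $(A,B)$ if it contains days $m,n$ with
$$|P_m(A)-Q_n(B)|>\varepsilon .$$
It is $\varepsilon$-discordant for a sentence $\phi$ if it is so for $(\phi,\phi)$.

The days $m$ and $n$ may differ. In an epoch that is not discordant, both prices stay close to one common value from start to finish.

### 3.3 Agendas

**Definition 3.3.1 (Agenda).** A *basket* is a combination with no constant term, nonnegative coefficients, and size at most $1$. An *agenda* is a Turing machine that prints a finite or infinite list of triples $(A_j,B_j,w_j)$. Here $A_j$ and $B_j$ are baskets, and the $w_j$ are positive rationals with $\sum_jw_j\le1$. We write $n_j$ for the step at which the $j$th triple is finished.

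The basic example has $A_j=B_j=\phi_j$ and $w_j=1/(2j^2)$. Every valuation gives a basket a value in $[0,1]$.

### 3.4 Main Result

Throughout, $\varepsilon\in(0,1]$ is rational.

> **Theorem 3.4.1 (Merging).** *Let $f$ be a lag for the markets $P$ and $Q$. Take an agenda with $|P_\infty(A_j)-Q_\infty(B_j)|\le\varepsilon/40$ for all $j$. Let $\Delta_j$ be the number of $\varepsilon$-discordant epochs for $(A_j,B_j)$ that begin on or after day $n_j$. Then*
> $$\sum_jw_j\exp\bigl(\varepsilon^2\Delta_j/500\bigr)<\infty .$$

(Proof in Section 5.3.)

Convergence alone makes each $\Delta_j$ finite, but it gives no uniform bound, and the convergence times of a logical inductor over arithmetic have no computable bound [LI, Section 5.5]. The theorem bounds $\Delta_j$ by $500\varepsilon^{-2}\ln(1/w_j)$ plus a constant, however late the prices settle.

> **Theorem 3.4.2 (Uniqueness).** *Let $P$ and $Q$ be logical inductors over $\Gamma$ and $\Gamma'$, and let $f$ be a lag for them with $f(n)\ge2n$.*
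>
> *(a) Let $(\phi_j)$ be an e.c. sequence of sentences, each proved by both theories or refuted by both. Then $\phi_j$ has at most $c\,\varepsilon^{-2}\ln j+C$ epochs that are $\varepsilon$-discordant, where $c$ depends only on the sequence.*
>
> *(b) If $P_\infty=Q_\infty$, then every sentence $\phi$ has at most $c\,\varepsilon^{-2}|\phi|+C$ epochs that are $\varepsilon$-discordant, where $c$ depends only on the language.*
>
> *(c) Suppose that $\Gamma'$ proves every axiom of $\Gamma$. Then there are exclusive and exhaustive sentences $\psi_1,\ldots,\psi_r$ and rationals $h_1,\ldots,h_r\ge0$ such that, for every sentence $\phi$, all but $C|\phi|$ epochs satisfy*
> $$\Bigl|\,Q_n(\phi)-\sum_{i=1}^rh_i\,P_m(\phi\wedge\psi_i)\Bigr|\le\varepsilon\quad\text{for all days }m,n\text{ in the epoch.}$$
>
> *In each part, $C$ may depend on all the data, including $\varepsilon$, but not on $j$ or $\phi$.*

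(Proof in Section 5.4.)

For arithmetical theories, part (a) covers any e.c. sequence of claims about the outputs of halting computations. Such claims can stay open through any computable number of epochs. For instance, take a sentence asserting that one of the two deductive processes propositionally refutes it by a specified day. By consistency it is false, and neither process has settled it by that day.

In part (c), the numbers $h_i$ change how much weight $P$ gives to each of finitely many cases. They are chosen once. After that, $P$ supplies the opinions of $Q$ on all sentences, outside the exceptional epochs.

**Corollary 3.4.3 (Objective Credences).** *In the setting of part (a), if $k(j)/\log j\to\infty$, then*
$$\frac1{k(j)}\sum_{k\le k(j)}\bigl|P_{t_k}(\phi_j)-Q_{t_k}(\phi_j)\bigr|\longrightarrow0 .$$
*If $n\mapsto n+1$ is a lag for the pair, then from the day $\phi_j$ is listed, the two prices differ by more than $\varepsilon$ on at most $1000\,\varepsilon^{-2}\ln j+C$ days.*

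*Proof.* For each $\varepsilon$, the average is at most $\varepsilon+(c\varepsilon^{-2}\ln j+C)/k(j)$. The second claim is Theorem 3.4.1 for the basic agenda. ∎

## 4 Properties of Groups of Inductors

### 4.1 Unbiasedness Suffices

Call a market $P$ *unbiased* over $\Gamma$ if the following holds. For every bounded generable sequence $(A_n)$ of combinations of $\Gamma$-decidable sentences, and all generable weights $a_n\in[0,1]$ with $\sum_na_n=\infty$, the sequence
$$\frac{\sum_{i\le n}a_i\bigl(\operatorname{Val}(A_i)-P_i(A_i)\bigr)}{\sum_{i\le n}a_i}$$
has $0$ as a limit point. Here $\operatorname{Val}$ is the value determined by $\Gamma$. Logical inductors are unbiased [LI, Theorem 4.5.9].

**Theorem 4.1.1 (Uniqueness from Unbiasedness).** *Theorem 3.4.2(a) holds for any two markets that are unbiased over $\Gamma$ and $\Gamma'$ respectively, using the function $f$ constructed in the proof of Proposition 3.2.2.* (Proof in Section 6.1.)

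So any competing account of logical uncertainty that is computable and unbiased must reproduce, in the sense of part (a), the probabilities of logical induction.

### 4.2 Trust in Other Inductors

For a logically uncertain variable $X$ with values in $[0,1]$, let
$$\mathrm{Ex}_n(X)=\frac1n\sum_{i=0}^{n-1}\text{“}X>i/n\text{”},\qquad \mathbb E_n(X)=P_n(\mathrm{Ex}_n(X)),$$
as in [LI, Section 4.8]. Let $\mathbf 1(\phi)$ be the indicator variable of $\phi$.

**Theorem 4.2.1 (Trust).** *Let $P$ be a logical inductor over an arithmetical theory, let $Q$ be a market, and let $f$ be a lag for them. Let $(\phi_n)$ be e.c. with $P_\infty(\phi_n)\eqsim Q_\infty(\phi_n)$, and put $q_n=Q_{f(n)}(\phi_n)$. Then for every e.c. sequence of expressible functions $g_n:[0,1]\to[0,1]$,*
$$\mathbb E_n\bigl(\text{“}g_n(q_n)\cdot\mathbf 1(\phi_n)\text{”}\bigr)\eqsim\mathbb E_n\bigl(\text{“}g_n(q_n)\cdot q_n\text{”}\bigr).$$
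(Proof in Section 6.2.)

Taking $g_n=1$ and applying (F2) gives $P_n(\phi_n)\eqsim\mathbb E_n(\text{“}q_n\text{”})$. Taking $g_n(q)=\operatorname{Ind}_\delta(q>p)$, for rationals $\delta>0$ and $p\in[0,1]$, gives in the same way
$$\mathbb E_n\bigl(\text{“}\mathbf 1(\phi_n)\operatorname{Ind}_\delta(q_n>p)\text{”}\bigr)\gtrsim p\,\mathbb E_n\bigl(\text{“}\operatorname{Ind}_\delta(q_n>p)\text{”}\bigr).$$

These have the form of the self-trust theorems of [LI, Section 4.12], with another reasoner in place of the inductor's future self. An inductor over Peano arithmetic thus defers, on halting computations, to the later beliefs of an inductor over any consistent stronger theory. It does so without a proof that the stronger theory is consistent.

Some condition on limits is needed. For a constant sequence $\phi$, (F2) gives $\mathbb E_n(\text{“}q_n\text{”})\to Q_\infty(\phi)$, so the conclusion forces $P_\infty(\phi)=Q_\infty(\phi)$.

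### 4.3 No Trade and Common Priors

The next two results compare beliefs held on the same day, and use no lag.

Let $P^1,\ldots,P^r$ be speculation-proof. Let $(E_n)$ be an e.c. sequence of sentences such that each $E_n$ has the same limiting price, $0$ or $1$, in all the markets. Call $n$ an *$E$-day* if that price is $1$. The sequence is *evident* if there are infinitely many $E$-days and $P^i_n(E_n)\to1$ along them for every $i$. Nothing is assumed about beliefs on other days.

**Theorem 4.3.1 (No Trade).** *Let $(E_n)$ be evident. Let $(F^i_n)_n$ be e.c. sequences of combinations of size at most $1$, with $\sum_iP^i_\infty(F^i_n)\le0$ on $E$-days. Then, along the $E$-days,*
$$\liminf\sum_iP^i_n(F^i_n)\le0 .$$
(Proof in Section 6.3.)

Take $F^1_n=\phi_n$ and $F^2_n=-\phi_n$, for sentences on which the limits agree. Then it cannot be evident that the first reasoner's probability exceeds the second's by a fixed margin. This is an analogue of Aumann's theorem with no assumption of a common prior. In finite settings the common prior can be derived.

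**Theorem 4.3.2 (Common Prior).** *Let $P^1,\ldots,P^r$ be logical inductors over arithmetical theories. Let $\omega$ be a computable function into a finite set $\Omega$ that takes every value infinitely often. Suppose that there are distributions $\pi_{i,s}$ on $\Omega$, with $\pi_{i,s}(s)>0$, such that for all $i$ and $s$,*
$$P^i_n(\text{“}\omega(n)=s\text{”})\eqsim\pi_{i,\omega(n)}(s).$$
*Put $\Pi_i(s)=\{s':\pi_{i,s'}=\pi_{i,s}\}$. Then there is one distribution $\mu$ of full support such that $\pi_{i,s}=\mu(\,\cdot\mid\Pi_i(s))$ for all $i$ and $s$.* (Proof in Section 6.4.)

The theorem does not require the states to have limiting frequencies.

### 4.4 Sharpness

Three features of Theorem 3.4.2(a) might look like defects of the proof: the number of exceptional epochs, the dependence of the epochs on the pair, and the need to list the sentences in advance. None can be removed. Let $P$ be any logical inductor over an arithmetical theory $\Gamma$.

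**Theorem 4.4.1 (The Rate Is Optimal).** *There is a logical inductor $Q$ over $\Gamma$, with $Q_\infty=P_\infty$, such that the following holds. For every deferral function $f$ and every $\varepsilon=1/(3d)$ with $d\ge2$ an integer, some e.c. sequence of decidable sentences has at least $\varepsilon^{-2}\log_2j/54$ epochs that are $\varepsilon$-discordant for $\phi_j$, for infinitely many $j$.* (Proof in A.2.)

**Theorem 4.4.2 (No Universal Clock).** *For every deferral function $f$, there are a logical inductor $Q$ over $\Gamma$ with $Q_\infty=P_\infty$ and an e.c. sequence of decidable sentences such that, for infinitely many $j$, at least $j/2$ epochs are $\frac13$-discordant for $\phi_j$.* (Proof in A.3.)

**Theorem 4.4.3 (Decidability Must Be Known).** *Let $Q$ be a logical inductor over $\Gamma$ with $Q_\infty\ne P_\infty$. There is an $\varepsilon>0$ such that, for every deferral function $f$ and computable function $b$, some theorem $\phi$ of $\Gamma$ has more than $b(\phi)$ epochs that are $\varepsilon$-discordant.* (Proof in A.4.)

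## 5 Construction

We use two subroutines. `Slack` profits from a price sequence that moves too often. `Coordinator` turns a repeatable joint profit into a trader that beats one market. To prove the Merging Theorem, we feed `Slack` prices taken alternately from the two markets, so that a lasting disagreement looks like an oscillation.

### 5.1 Constructing `Slack`

Fix a rational $\delta\in(0,1]$. A *move* of a sequence $y_1,y_2,\ldots\in[0,1]$ is a pair $a<b$ with $|y_b-y_a|\ge3\delta$. Its *move count* is the supremum of the number of moves in a chain $a_1<b_1\le a_2<b_2\le\cdots$.

`Slack` keeps a reference price $z_k$, which it shifts only when the actual price is more than $\delta$ away. It sells when the reference rises and buys when it falls. Given an initial stake $s_0>0$, set $z_0=0$ and
$$z_k=\max\bigl(y_k-\delta,\ \min(y_k+\delta,\ z_{k-1})\bigr),\qquad u_k=s_{k-1}(z_{k-1}-z_k),\qquad s_k=s_{k-1}+\delta|u_k| .$$
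It buys $u_k$ units at price $y_k$. All these quantities are expressible in the $y_k$. Write $U_n=\sum_{k\le n}|u_k|$, so that $s_n=s_0+\delta U_n$.

**Lemma 5.1.1 (Properties of `Slack`).** *We have $|u_k|\le s_{k-1}$. For every $v\in[0,1]$,*
$$\sum_{k\le n}u_k(v-y_k)\ge\frac{\delta U_n-s_0}2.\tag{1}$$
*If $y_1,\ldots,y_n$ has move count $M$, then*
$$s_0+\delta U_n\ge s_0\exp(\delta^2M/2).\tag{2}$$

*Proof.* If the reference rises at step $k$, then $z_k=y_k-\delta$. If it falls, then $z_k=y_k+\delta$. Hence $z_k\in[0,1]$, which gives the first claim. With $d_k=z_k-z_{k-1}$, we also get $d_k(y_k-z_k)=\delta|d_k|$.

Put $\Phi_k=(z_k-v)^2/2\in[0,\frac12]$. Then $d_k(z_k-v)=\Phi_k-\Phi_{k-1}+d_k^2/2$, so
$$u_k(v-y_k)=s_{k-1}d_k(y_k-v)\ge\delta|u_k|+s_{k-1}(\Phi_k-\Phi_{k-1}).$$
Since the stakes are nondecreasing, summation by parts gives
$$\sum_{k\le n}s_{k-1}(\Phi_k-\Phi_{k-1})=s_n\Phi_n-s_0\Phi_0-\sum_{k\le n}(s_k-s_{k-1})\Phi_k\ge-\frac{s_n}2 .$$
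Substituting $s_n=s_0+\delta U_n$ proves (1).

Since $|y_k-z_k|\le\delta$, each move contributes at least $\delta$ to $\sum_k|d_k|$. Also $s_n=s_0\prod_{k\le n}(1+\delta|d_k|)$. The inequality $\ln(1+x)\ge x/2$ on $[0,1]$ now proves (2). ∎

**Lemma 5.1.2 (Few Changes of Mind).** *Let $P$ be speculation-proof, fix an agenda, and let $M^P_j$ be the move count of $(P_n(A_j))_{n\ge n_j}$. Then $\sum_jw_j\exp(\delta^2M^P_j/2)<\infty$. In particular, the price of each sentence converges.*

*Proof.* Consider the trader that runs `Slack` on each $A_j$ from day $n_j$, with initial stake $w_j$. It is e.c., because by day $n$ the agenda has printed at most $n$ symbols.

Let $U_n$ now be the total number of units traded over all $j$. This bounds the volume. For any world $W$, apply (1) with $v=W(A_j)$ and sum over $j$ to get
$$W(H_n)-\tfrac\delta4\mathrm{Vol}_n\ge\tfrac\delta4U_n-\tfrac12 .$$
The trader does not beat $P$, so $U_n$ is bounded. Summing (2) over $j$ proves the first claim.

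A one-sentence agenda shows that each price sequence has finite move count for every $\delta$, and therefore converges. ∎

### 5.2 Constructing `Coordinator`

A *scheduler* is a Turing machine, run without input, that occasionally issues trading orders and is told the step number of each. An order issued at step $n$ is executed on day $n$. A trader can replay $n$ steps on day $n$, so the orders for any one market define an e.c. trader. The scheduler itself is under no time pressure. Between orders, it can compute any price in any market, or let a chosen number of days pass.

We treat two settings together. In the first, $P^1,\ldots,P^r$ are speculation-proof, and the *admissible* traders are the e.c. ones. In the second, there are two markets with a lag $f$, and the admissible traders are the $f$-informed ones.

**Definition 5.2.1 (Raid).** A *raid* specifies, for every starting day $N$, one admissible trader in each market. These traders are idle before day $N$, and their day-$n$ strategies can be written from $(N,n)$ in time polynomial in $n$. There must be rationals $b,\gamma>0$ and a computable function $e$ such that, for every $N$, against the actual prices:

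1. no trade occurs after day $e(N)$;
2. the traders' combined volume is at most $b$;
3. their final holdings $H^1,\ldots,H^r$ satisfy $\sum_iP^i_\infty(H^i)\ge\gamma$.

A raid does not promise that any particular trader gains. Nor does it say when the limiting prices will be approached.

**Lemma 5.2.2 (No Raids).** *In either setting, no raid exists.*

*Proof.* Suppose that one does. Conditions 2 and 3 imply $\gamma\le b$. Put
$$\rho=\frac\gamma{16b},\qquad\kappa=\frac\gamma{64b^2}.$$
`Coordinator` is a scheduler that works in rounds. We first describe a round at unit scale.

**Turning the gain into cash.** `Coordinator` starts the raid on some day $N$ and waits until day $e(N)$ has passed. It computes the holdings $H^i$ and the volumes $b_i$, which satisfy $\sum_ib_i\le b$.

It then sells the holdings in slices, beginning with $\theta=\rho$. On a common day $n$, each trader $i$ sells $\theta$ units of $H^i$, or the remaining fraction if that is smaller. `Coordinator` then computes $\sum_iP^i_n(H^i)$. If this is below $\gamma/2$, the sale is a *failure*, and $\theta$ is halved. Sales continue until nothing remains.

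By convergence and condition 3, there are only finitely many failures. So $\theta$ is eventually constant, and the round ends. The failed slices add up to at most $2\rho\le1/8$.

At the end, trader $i$ holds only an amount of cash $g_i$, which is an average of prices of $H^i$. Thus $|g_i|\le b_i$, and
$$\sum_ig_i\ge\frac78\cdot\frac\gamma2-2\rho b\ge\frac\gamma4 .$$
Trader $i$ has volume at most $2b_i$ in the round. Charging commission at rate $\rho$, put $g_i'=g_i-2\rho b_i$. Then
$$\sum_ig'_i\ge\gamma/8,\qquad|g'_i|\le2b_i,\qquad\sum_i(g'_i)^2\le4b^2 .$$
At every moment of the round, each trader's holdings from that round, less commission, are worth at least $-2b$ in every world.

**Reinvesting.** `Coordinator` keeps a number $x_i$ for each market, initially $1$. In each round it multiplies all trades in market $i$ by $\kappa x_i$. Afterwards it replaces $x_i$ by $x_i(1+\kappa g'_i)$. Since $\kappa|g'_i|\le1/32$, each $x_i$ stays positive. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, each round increases $\sum_i\ln x_i$ by at least
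$$\kappa\gamma/8-4\kappa^2b^2=\kappa\gamma/16 .$$
Hence some $x_i$ is unbounded.

The resulting trader in market $i$ is admissible. On day $n$, it replays $n$ steps of `Coordinator`, adds up the scaled strategies of the raids started so far, and executes any sale ordered for that day. Finished raids contribute no trades.

After a round, its worth less commission is at least $x_i-1$ in every world. During a round it is at least $x_i-1-2\kappa bx_i\ge-1$. So this trader beats market $i$, a contradiction. ∎

### 5.3 Proof of the Merging Theorem

Put $\delta=\varepsilon/9$, so that the limits of $A_j$ and $B_j$ differ by at most $\delta/4$. For checkpoints $t_k\ge n_j$, define
$$y^j_k=\begin{cases}P_{t_k}(A_j)&\text{if $k$ is odd,}\\ Q_{t_k}(B_j)&\text{if $k$ is even.}\end{cases}$$
Let $M_j$ be the move count of this sequence. We claim that
$$\sum_jw_j\exp(\delta^2M_j/2)<\infty.\tag{3}$$

**Definition of the traders.** Fix a starting day $N$. For each $j$, run `Slack` with initial stake $\delta w_j/4$ on the terms $y^j_k$ with $t_k\ge\max(N,n_j)$. At odd checkpoints its purchases are made in $A_j$ in market $P$. At even checkpoints they are made in $B_j$ in market $Q$.

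The order placed on day $t_k$ uses the other market's prices only from earlier checkpoints $t_l$. For these, $f(t_l)\le t_k$, and the sentences involved have length at most $t_l$. So we obtain two $f$-informed traders, uniformly in $N$.

Let $U_k$ be the total number of units traded through checkpoint $k$, over all $j$. Starting on day $N$ loses at most $N$ moves from each sequence. Therefore (2) gives
$$\frac\delta4\sum_jw_j\exp\bigl(\delta^2(M_j-N)/2\bigr)\le\frac\delta4+\delta\sup_kU_k .$$
If $U_k$ is bounded for some $N$, then (3) follows. Suppose instead that $U_k\to\infty$ for every $N$. We will construct a raid.

**The joint profit.** Let $L_k$ be the combined value of the trades through checkpoint $k$, with each market's holdings valued at its own limit. Apply (1) with $v=P_\infty(A_j)$. Valuing the trades in $Q$ at $Q_\infty(B_j)$ instead costs at most $\delta/4$ per unit. Hence
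$$L_k\ge\frac{\delta U_k-\delta/4}2-\frac\delta4U_k=\frac\delta4U_k-\frac\delta8.\tag{4}$$
Since each trade is bounded by the current stake, we also have
$$U_k\le U_{k-1}+\delta/4+\delta U_{k-1}.\tag{5}$$

For $x\in(1,2)$, imagine stopping just after the first checkpoint with $U_k\ge x$. By (5), the volume is then at most $3$. By (4), the limiting profit is at least $\delta/8$.

**Stopping continuously.** A sharp stop is not an expressible feature, so we average over $x$. This amounts to multiplying the trades at checkpoint $k$ by
$$\int_1^2[\,U_{k-1}<x\,]\,dx=\min\bigl(1,\max(0,2-U_{k-1})\bigr),$$
where $U_{k-1}$ still refers to the unscaled trades. This factor is expressible from prices at earlier checkpoints. The averaged traders have combined volume at most $3$ and limiting profit at least $\delta/8$. They stop once $U_k\ge2$, and that day can be found by search. They form a raid, contradicting Lemma 5.2.2. This proves (3).

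**From checkpoints to all days.** Suppose that epoch $k$ begins on or after day $n_j$ and contains days $m,n$ with $|P_m(A_j)-Q_n(B_j)|>9\delta$. Let $k'$ be the odd member of $\{k,k+1\}$ and $k''$ the even one. One of
$$|P_m(A_j)-y^j_{k'}|,\qquad|y^j_{k'}-y^j_{k''}|,\qquad|y^j_{k''}-Q_n(B_j)|$$
exceeds $3\delta$. This gives a move within $[t_k,t_{k+1}]$ in one of three sequences: the prices of $A_j$ in $P$, the alternating sequence, or the prices of $B_j$ in $Q$. Moves from different epochs do not overlap. Thus $\Delta_j\le M^P_j+M_j+M^Q_j$, where $M^Q_j$ is the move count of $(Q_n(B_j))_{n\ge n_j}$, and
$$e^{\delta^2\Delta_j/6}\le e^{\delta^2M^P_j/2}+e^{\delta^2M_j/2}+e^{\delta^2M^Q_j/2}.$$
Multiply by $w_j$ and sum, using (3) and Lemma 5.1.2. Since $\delta^2/6=\varepsilon^2/486$, the theorem follows. ∎

### 5.4 Proof of the Uniqueness Theorem

For part (c) we need a fact about limits. Its proof uses the full logical induction criterion.

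**Lemma 5.4.1.** *Under the hypotheses of Theorem 3.4.2(c), the measure $Q_\infty$ is absolutely continuous with respect to $P_\infty$.*

*Proof.* Sentences define an algebra that generates the Borel sets of $\mathcal{PC}(\varnothing)$. Suppose that some Borel set is null for $P_\infty$ but not for $Q_\infty$. Approximate it by sentences in the measure $P_\infty+Q_\infty$. We get a rational $\eta>0$ such that, for every $k$, some $\phi$ has $P_\infty(\phi)<2^{-k}$ and $Q_\infty(\phi)>\eta$. Let $D$ and $D'$ be the two deductive processes.

A scheduler works through levels $k=1,2,\ldots$. At level $k$ it sets $\theta=2^{-k-1}$ and begins a list in which every sentence recurs infinitely often. For the current sentence $\phi$, it repeatedly buys $\theta$ shares in $P$ and sells $\theta$ shares in $Q$, on a common day $n$. The order *succeeds* if $P_n(\phi)<2^{-k}$ and $Q_n(\phi)>\eta$. After a failure, the scheduler halves $\theta$ and moves to the next sentence. The level ends when the successful orders total at least one share.

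Every level ends. Otherwise there would be infinitely many failures, so a sentence with the stated limits would become current on a day late enough that it never fails again.

At level $k$, the failed orders total at most $2^{-k}$ shares, and all orders total at most $2$. When the level ends, on a day $m_k$, the scheduler waits for a day $n$ with $\mathcal{PC}(D'_n)\subseteq\mathcal{PC}(D_{m_k})$. This condition is decidable. It eventually holds by compactness, because $\Gamma'$ proves $\Gamma$.

The trader in $P$ only buys, and spends at most $3\cdot2^{-k}$ at level $k$. Its worth is therefore bounded below. It does not exploit $P$, so there is a constant $C$ such that, for every $k$, the shares bought through level $k$ are worth at most $C$ throughout $\mathcal{PC}(D_{m_k})$.

The trader in $Q$ has sold those same shares for at least $\eta k$. From the end of the wait after level $k$ until the end of the next wait, its worth throughout $\mathcal{PC}(D'_n)$ is at least $\eta k-C-2$. Before the first wait ends, its worth is at least $-2$. So it exploits $Q$, a contradiction. ∎

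*Proof of Theorem 3.4.2.* We use the weights $w_j=1/(2j^2)$. Since $t_k\ge2^{k-1}$, at most $1+\log_2n_j$ epochs begin before day $n_j$. Whenever Theorem 3.4.1 applies with tolerance $\varepsilon'$, the total number of $\varepsilon'$-discordant epochs for the $j$th item is therefore at most
$$1000\,(\varepsilon')^{-2}\ln j+\log_2n_j+C.\tag{6}$$

(a) Take $A_j=B_j=\phi_j$. The limits agree by (F1), and $n_j$ is polynomially bounded in $j$. Apply (6).

(b) List all sentences in order of length. The index of $\phi$ and the time at which it is printed are both $2^{O(|\phi|)}$. Apply (6).

(c) By Lemma 5.4.1, $Q_\infty$ has a density with respect to $P_\infty$. Approximate it within $\varepsilon/40$ in $L^1(P_\infty)$ by a function that takes nonnegative rational values $h_i$ on the cells of a finite partition into sentences $\psi_i$. Then for every $\phi$,
$$\Bigl|Q_\infty(\phi)-\sum_ih_iP_\infty(\phi\wedge\psi_i)\Bigr|\le\varepsilon/40 .$$
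Put $Z=1+\sum_ih_i$. For each $\phi$, in order of length, list the baskets $A=Z^{-1}\sum_ih_i(\phi\wedge\psi_i)$ and $B=Z^{-1}\phi$. Apply (6) with $\varepsilon'=\varepsilon/Z$. ∎

## 6 Selected Proofs

### 6.1 Uniqueness from Unbiasedness

We first show that no e.c. trader who trades only decidable sentences can beat an unbiased market $P$.

Suppose that one does. On day $n$ it buys a combination $T_n$, which we take to have no constant term. Put $v_n=\|T_n\|$ and $p_n=\operatorname{Val}(T_n)-P_n(T_n)$. Then $\mathrm{Vol}_n\to\infty$, and there are $\rho,C>0$ with $\sum_{i\le n}(p_i-\rho v_i)\ge-C$ for all $n$.

The numbers $\lambda_n=1/\max(1,\mathrm{Vol}_n)$ are nonincreasing and at most $1$. Summation by parts gives
$$\sum_{i\le n}\lambda_ip_i\ge\rho\sum_{i\le n}\lambda_iv_i-C .$$
Moreover $\sum_i\lambda_iv_i=\infty$, by the Abel–Dini theorem. Put $v'_n=\max(v_n,2^{-n})$, $A_n=T_n/v'_n$ and $a_n=\lambda_nv'_n$. These are generable, with $\|A_n\|\le1$, $a_n\in[0,1]$ and $\sum_na_n=\infty$. We get
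$$\sum_{i\le n}a_i\bigl(\operatorname{Val}(A_i)-P_i(A_i)\bigr)\ge\rho\sum_{i\le n}a_i-C-\rho,$$
which contradicts unbiasedness.

For the agenda $(\phi_j,\phi_j,1/(2j^2))$, every trader in Sections 5.1–5.3 trades only the sentences $\phi_j$, and convergence is needed only for them. The substitution in Proposition 3.2.2 does not change which sentences are traded. Those proofs therefore apply. In particular, the price of each $\phi_j$ converges, and unbiasedness for a constant sequence shows that the limit is its truth value. So the limits agree, and (6) holds. ∎

### 6.2 Trust

Let
$$A_n=\mathrm{Ex}_n\bigl(\text{“}g_n(q_n)\cdot\mathbf 1(\phi_n)\text{”}\bigr)-\mathrm{Ex}_n\bigl(\text{“}g_n(q_n)\cdot q_n\text{”}\bigr).$$
This sequence is e.c. and has size at most $2$. We must show that $P_n(A_n)\to0$.

The theory proves the true values of $q_n$ and $g_n(q_n)$. So in each consistent world $W$, the value $W(A_n)$ is within $2/n$ of $g_n(q_n)(W(\phi_n)-q_n)$. By (F1) and the hypothesis on limits,
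$$P_\infty(A_n)\eqsim g_n(q_n)\bigl(Q_\infty(\phi_n)-q_n\bigr).\tag{7}$$

Suppose that $P_n(A_n)\le-2\eta$ infinitely often, for some rational $\eta>0$. Choose $N_0$ such that, for $n\ge N_0$, the two sides of (7) differ by at most $\eta/2$ and the sentences of $A_n$ have length at most $2^n$. Given $N$, put $a_n=0$ for $n<\max(N,N_0)$, and thereafter
$$a_n=\min\Bigl(\operatorname{Ind}_\eta\bigl(-P_n(A_n)>\eta\bigr),\ 1-\sum_{m<n}a_m\Bigr).$$

One trader buys $a_n$ units of $A_n$ in $P$ on day $n$. The other sells $a_ng_n(q_n)$ shares of $\phi_n$ in $Q$ on day $f(n)$. The second trader is $f$-informed, since $a_n$ uses the prices of $P$ only through day $n$, and $q_n$ is a current price in its own market.

The sum of the $a_n$ reaches $1$ on a day that can be found by search. The combined volume is at most $3$. The limiting profit is
$$\sum_na_n\Bigl[P_\infty(A_n)-P_n(A_n)+g_n(q_n)\bigl(q_n-Q_\infty(\phi_n)\bigr)\Bigr]\ge\frac\eta2,$$
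because $a_n>0$ implies $P_n(A_n)<-\eta$. This is a raid, contradicting Lemma 5.2.2. Reversing the signs rules out $P_n(A_n)\ge2\eta$ infinitely often. ∎

### 6.3 No Trade

Suppose that $\sum_iP^i_n(F^i_n)\ge\gamma$ on all late $E$-days, for some rational $\gamma>0$. Put $\eta=\min(1/4,\gamma/(8r))$. Choose $N_0$ such that every $E$-day $n\ge N_0$ satisfies this inequality and also $P^i_n(E_n)\ge1-\eta$ for all $i$.

Given $N$, start on day $\max(N,N_0)$. On day $n$, trader $i$ sells $a^i_n$ units of $F^i_n+4E_n$, where
$$a^i_n=\min\Bigl(\operatorname{Ind}_\eta\bigl(P^i_n(E_n)>1-2\eta\bigr),\ 1-\sum_{m<n}a^i_m\Bigr).$$
Each trader uses only the prices of its own market. Let $\tau$ be the first $E$-day on or after the start. By the end of day $\tau$, each trader has sold exactly one unit. So the last trading day can be found by search, and the combined volume is at most $5r$.

Put $x_i=P^i_\tau(F^i_\tau)-P^i_\infty(F^i_\tau)$. Then $x_i\le1$ and $\sum_ix_i\ge\gamma$. A unit sold by trader $i$ on day $\tau$ has limiting profit at least $x_i-4\eta$. On an earlier day, $E_n$ has limit $0$, and it is sold only at a price above $1/2$. A unit sold then has limiting profit at least $2-1\ge x_i$.

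The combined limiting profit is therefore at least $\gamma-4r\eta\ge\gamma/2$. This is a raid, contradicting Lemma 5.2.2. ∎

### 6.4 Common Prior

First we show that $\pi_{i,s}$ is concentrated on $\Pi_i(s)$. Choose an expressible $[0,1]$-valued function of the price vector $(P^i_n(\text{“}\omega(n)=s'\text{”}))_{s'}$ that equals $1$ near $\pi_{i,s}$ and $0$ near the finitely many other distributions $\pi_{i,s'}$. For large $n$, its value $a_n$ is $1$ if $\omega(n)\in\Pi_i(s)$ and $0$ otherwise. So $a_n\sum_{s'\notin\Pi_i(s)}\text{“}\omega(n)=s'\text{”}$ has value $0$ in all consistent worlds. By (F2) its price tends to $0$, which proves the claim.

Let $S$ be a class of the equivalence relation generated by the partitions $\Pi_1,\ldots,\Pi_r$. By the previous paragraph and (F2), the sequence $E_n=\text{“}\omega(n)\in S\text{”}$ is evident. Let $K_i\subset\mathbb R^S$ be the convex hull of $\{\pi_{i,s}:s\in S\}$.

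Suppose that the $K_i$ have no common point. Then the compact convex set $\prod_iK_i$ misses the diagonal subspace of $(\mathbb R^S)^r$. Strict separation gives vectors $F^i\in\mathbb R^S$ and $\gamma>0$ such that
$$\sum_iF^i=0,\qquad\sum_i\langle F^i,\mu_i\rangle\ge\gamma\quad\text{whenever each }\mu_i\in K_i .$$
After reducing $\gamma$, we may take the $F^i$ to be rational with $\ell_1$-norm at most $1$. The combinations $F^i_n=\sum_{s\in S}F^i(s)\,\text{“}\omega(n)=s\text{”}$ then contradict Theorem 4.3.1.

So there is some $\mu_S\in\bigcap_iK_i$. For each $i$, conditioning $\mu_S$ on a cell $\Pi_i(s)$ of positive mass gives $\pi_{i,s}$. By hypothesis, $\pi_{i,s}$ is positive throughout its cell. The support of $\mu_S$ is therefore a union of cells of every partition, so it is all of $S$. Let $\mu$ be the average of the $\mu_S$ over the classes. ∎

## 7 Discussion

### 7.1 Applications

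Return to the two mathematicians, and suppose that they are logical inductors. They can disagree about a particular problem for a very long time, since finitely many prices are arbitrary. They cannot keep doing so on one problem after another from an efficient list of finite problems. Apart from a fixed allowance, each disagreement is confined to a number of epochs logarithmic in the problem's place on the list. Neither their axioms nor the order in which they find proofs changes this.

The same conclusion constrains attempts to improve logical induction. One might build an inductor that directs its effort toward chosen conjectures, or consults much stronger traders. It could reach its opinions far sooner. On listed decidable questions, and in the sense of Theorem 3.4.2, they would be the opinions that the original algorithm reaches too.

### 7.2 Analysis

Earlier merging theorems compare each forecaster with the outcomes. Here the outcomes may be unavailable, and they enter only through the limiting prices. Two devices make that sufficient.

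First, `Slack` raises its stake in proportion to the volume it has traded. A disagreement lasting of order $\varepsilon^{-2}\log(1/w_j)$ epochs can thus turn a tiny initial stake into a substantial position. This is why the bound holds for each sentence separately.

Second, `Coordinator` never needs to know when prices have converged. It halves its slice after each premature sale, so the total cost of selling too early is bounded in advance.

### 7.3 Open Questions

**Explicit constants.** Our proof gives no computable bound on $C$. Can useful finite bounds be obtained for a natural class of inductors and questions?

**A formula.** The Uniqueness Theorem identifies a common credence by saying that every inductor tracks it. Is there a direct description, for example through resource-bounded algorithmic probability?

**Small probabilities.** Our error is additive. A relative-error version would say whether beliefs conditional on very unlikely suppositions are also shared.

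**General belief structures.** Theorem 4.3.2 assumes finitely many states and positive probability for the true one. Which structures can logical inductors exhibit without these assumptions?

## References

Aaronson, S. 2005. The complexity of agreement. *Proceedings of STOC*. arXiv:cs/0406061.

Appel, A. 2018. Logical inductors converge to correlated equilibria (kinda). AI Alignment Forum.

Aumann, R. J. 1976. Agreeing to disagree. *Annals of Statistics* 4.

Blackwell, D., and L. Dubins. 1962. Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33.

Collina, N., S. Goel, V. Gupta, and A. Roth. 2024. Tractable agreement protocols. arXiv:2411.19791.

Dawid, A. P. 1985. Calibration-based empirical probability. *Annals of Statistics* 13.

Dubins, L. E. 1962. Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics* 6.

Eisenstat, S. 2016. Logical inductor limits are dense under pointwise convergence. Intelligent Agent Foundations Forum.

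Foster, D. P., and R. V. Vohra. 1997. Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21.

[LI] Garrabrant, S., T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. 2016. Logical induction. arXiv:1609.03543.

Garrabrant, S., N. Soares, and J. Taylor. 2016. Asymptotic convergence in online learning with unbounded delays. arXiv:1604.05280.

Krasnosel'skii, M. A., and A. V. Pokrovskii. 1989. *Systems with Hysteresis*. Springer.

Milgrom, P., and N. Stokey. 1982. Information, trade and common knowledge. *Journal of Economic Theory* 26.

Monderer, D., and D. Samet. 1989. Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1.

Oakes, D. 1985. Self-calibrating priors do not exist. *Journal of the American Statistical Association* 80.

Roth, A., A. Tolbert, and S. Weinstein. 2022. Reconciling individual probability forecasts. arXiv:2209.01687.

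Samet, D. 1998. Common priors and separation of convex sets. *Games and Economic Behavior* 24.

Vovk, V. 2007. Merging of opinions in game-theoretic probability. arXiv:0705.0372.

## A Sharpness Proofs

### A.1 Preliminaries

Fix a logical inductor $P$ over an arithmetical theory $\Gamma$, with deductive process $D$. We record three tools.

**Speeding up.** For any deferral function $g$, the market $Q_n=P_{g(n)}$ is a logical inductor over $\Gamma$, with process $D_{g(n)}$ and the same limit. Indeed, an e.c. trader against $Q$ can be copied against $P$ on the days $g(n)$. Because the sets $\mathcal{PC}(D_m)$ decrease, the copy has the same set of plausible values, apart from an initial $0$.

**Anticipation.** Let $a_1<a_2<\cdots$ be days recognizable in polynomial time. Let $C_k$ be bounded combinations that can be written in time polynomial in $a_k$. If $P_{b_k}(C_k)\to0$ for some days $b_k\ge a_k$, then $P_{a_k}(C_k)\to0$. To see this, put $C_k$ on day $a_k$ and $0$ on other days, and apply (F3) to this sequence and its negative.

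**Lists.** Suppose that on day $n$ a polynomial-time machine lists uniformly bounded combinations $C_1,C_2,\ldots$, each nonnegative in all consistent worlds. Then their minimum price is $\gtrsim0$. To see this, fix a rational $\eta>0$ and set
$$\alpha_l=\min\Bigl(\operatorname{Ind}_\eta(-P_n(C_l)>\eta),\ 1-\sum_{l'<l}\alpha_{l'}\Bigr).$$
The combination $\sum_l\alpha_lC_l$ is bounded, generable, and nonnegative in all consistent worlds. Its price is at most $-\eta$ whenever some $P_n(C_l)\le-2\eta$. By (F2), this happens only finitely often.

### A.2 The Rate Is Optimal

Take the sentences $\chi_n$ from (F4). Choose a deferral function $g$ such that the truth values of $\chi_1,\ldots,\chi_n$ can be computed in $g(n)$ steps. Let $Q_n=P_{g(n)}$.

Given $f$, put $a_1=1$ and $a_{k+1}=f(a_k)+g(a_k)$. These days lie in different epochs of $f$. Let $\sigma_k=+1$ if $\chi_{a_k}$ is true, and $\sigma_k=-1$ otherwise. For $k\ge2$, call $g(a_{k-1})$ and $a_k$ the *$k$-days*. On either $k$-day, the signs $\sigma_1,\ldots,\sigma_{k-1}$ can be computed in polynomial time.

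**The signs look like fair coins.** For $\tau\in\{\pm1\}^h$, let $R^\tau_k$ be the sentence "$(\sigma_k,\ldots,\sigma_{k+h-1})=\tau$". We claim that its price in $P$ on either $k$-day tends to $2^{-h}$. By anticipation, it is enough to consider day $a_k$.

For $h=1$, this follows from (F4) and (F2). For $h>1$, write $\tau=(\tau_1,\tau')$ and put $C_k=R^\tau_k-2^{1-h}R^{\tau_1}_k$. On day $a_{k+1}$, the truth value $v$ of $R^{\tau_1}_k$ can be computed in polynomial time. In all consistent worlds, $C_k$ equals $v(R^{\tau'}_{k+1}-2^{1-h})$. So (F2) and induction on $h$ give $P_{a_{k+1}}(C_k)\to0$. Anticipation then gives $P_{a_k}(C_k)\to0$, which proves the claim.

**A short list of long walks.** A simple random walk $S_i$ starts at $d$ and stops on reaching $0$ or $2d$. Each step multiplies the expectation of $\sin(\pi S_i/2d)$ by $\cos(\pi/2d)$. So it survives $r$ steps with probability at least
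$$\cos^r(\pi/2d)\ge e^{-3r/d^2}.$$

A *mask* is a string in $\{\pm1\}^r$, which acts on a string of steps by coordinatewise multiplication. Choose $L_r=r\,2^{\lceil5r/d^2\rceil}$ masks independently at random. For a fixed string of $r$ steps, the probability that none of the masked walks survives is at most $e^{-r}<2^{-r}$. By a union bound, some list of $L_r$ masks has a survivor for every string. Find the first such list by exhaustive search.

Choose integers $k_r\ge2$, with $k_{r+1}>k_r+r$, that exceed the time of this search and can be computed in time polynomial in $k_r$. For the $l$th mask $x=(x_0,\ldots,x_{r-1})$, extended by $+1$s, consider the stopped walk
$$S_0=d,\qquad S_{i+1}=S_i+x_i\,\sigma_{k_r+i}.$$
Let $\phi_{r,l}$ say that this walk reaches $2d$ within $2r$ steps. It refers to a fixed halting program with input $(r,l)$, so it is decidable. Listed in lexicographic order, these sentences form an e.c. sequence $(\phi_j)$. The index of $\phi_{r,l}$ satisfies $j\le rL_r$, so for large $r$,
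$$\log_2j\le6r/d^2.\tag{8}$$

**The price follows the walk.** Let $0\le i\le r$ and $k=k_r+i$. We claim that on either $k$-day, the price of $\phi_{r,l}$ in $P$ is $S_i/2d+o(1)$ as $r\to\infty$, uniformly in $i$ and $l$.

Fix $h$, and take $r\ge h$. Let $T^+$ be the set of sign strings in $\{\pm1\}^h$ that, after masking, leave the stopped walk at $2d$ when it continues from $S_i$. Define $T^-$ likewise for $0$. In all consistent worlds,
$$\sum_{\tau\in T^+}R^\tau_k\ \le\ \phi_{r,l}\ \le\ 1-\sum_{\tau\in T^-}R^\tau_k .$$
On a $k$-day these inequalities can be listed for all $l$ in polynomial time. By the list principle and the claim about signs, the price is within $o(1)$ of the interval
$$\bigl[\,2^{-h}|T^+|,\ 1-2^{-h}|T^-|\,\bigr].$$
By the gambler's ruin formula, this interval contains $S_i/2d$. Its length is at most $(1-2^{-2d})^{\lfloor h/2d\rfloor}$. Letting $h$ grow proves the claim.

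**Counting disagreements.** For each large $r$, take a mask whose walk survives $r$ steps on the actual signs. For $0\le i<r$ and $k=k_r+i$, the day $g(a_k)$ is a $(k+1)$-day. Hence
$$P_{a_k}(\phi_{r,l})=\frac{S_i}{2d}+o(1),\qquad Q_{a_k}(\phi_{r,l})=\frac{S_{i+1}}{2d}+o(1).$$
These differ by more than $\varepsilon=1/(3d)$. We obtain $r$ discordant epochs, and (8) gives $r\ge\varepsilon^{-2}\log_2j/54$. ∎

### A.3 No Universal Clock

Let $t_k$ be the checkpoints of $f$. Let $\sigma(j)$ be the truth value of $\chi_{t_j}$, and let $\phi_j$ be "$\sigma(j)=1$". By (F4) and (F2), $P_{t_j}(\phi_j)\to1/2$. Let $j(k)$ be the least power of two that is at least $k$. Anticipation gives $P_{t_k}(\phi_{j(k)})\to1/2$.

Choose a deferral function $g$ such that $\sigma(1),\ldots,\sigma(2n)$ can be computed in $g(n)$ steps, and put $Q_n=P_{g(n)}$. On day $g(t_k)$, the combination $\phi_{j(k)}-\sigma(j(k))$ can be written in polynomial time. By (F2), $Q_{t_k}(\phi_{j(k)})-\sigma(j(k))\to0$.

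So when $j$ is a large power of two, every epoch $k$ with $j/2<k\le j$ is $\frac13$-discordant for $\phi_j$. ∎

### A.4 Decidability Must Be Known

Choose $\psi$ and a rational $\varepsilon>0$ with $|P_\infty(\psi)-Q_\infty(\psi)|>2\varepsilon$. By the recursion theorem, there is a machine $T$ that searches for an $i$ such that
$$\phi_i=\psi\vee\text{“$T$ halts with output $i$”}$$
has more than $b(\phi_i)$ epochs that are $\varepsilon$-discordant, and outputs the first such $i$ it finds. The condition is computably enumerable, because both markets are computable.

Suppose that $T$ never halts. The sentences "$T$ halts with output $i$" are provably exclusive, so their probabilities under both limits tend to $0$ as $i\to\infty$. For large $i$, the limiting prices of $\phi_i$ then differ by more than $\varepsilon$. All late epochs are discordant for such a $\phi_i$, so the search succeeds, a contradiction.

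Thus $T$ halts with some output $i$. Then $\Gamma$ proves $\phi_i$, and $\phi_i$ has more than $b(\phi_i)$ discordant epochs. ∎
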